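\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\dop}{d_{\mathrm{op}}}
\newcommand{\dav}{d_{\mathrm{av}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\title{Adaptive quantum measurement tomography\\ with fewer samples than parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zambrano, Ramos-Calderer and Kueng showed that a POVM with $L$ outcomes in dimension $d$ can be learned to error $\epsilon$ in operational distance from $\cO((d^3+d^2L)/\epsilon^2)$ samples, which is optimal for non-adaptive single-copy protocols. We show that choosing the probe states adaptively gives a polynomial improvement. Our protocol uses one pure state at a time and no ancilla, and needs
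\[
\cO\left(\frac{d^3+d^{5/2}L^{1/2}}{\epsilon^2}+\frac{dL\ln(dL)}{\epsilon^4}\right)
\]
samples for every POVM. At fixed accuracy this lowers the cost from $d^4$ to $d^{7/2}$ for $L=d^2$, and from $d^5$ to $d^4\ln d$ for $L=d^3$. We also prove that all adaptive single-copy protocols, even with ancillas, need $\Omega((d^3+dL\min\{d,\epsilon^{-2}\})/\epsilon^2)$ samples. Thus adaptivity helps polynomially exactly when both $L/d$ and $d\epsilon^2$ are polynomially large, for $L$ polynomial in $d$, and the sample complexity is determined up to one logarithm outside the window $d<L<d^3\epsilon^4$. For the average-case distance and $L\ge d$ we find the exact rate $\Theta(dL\min\{d,\epsilon^{-2}\}/\epsilon^2)$.
\end{abstract}

\section{Introduction}

Readout errors of a quantum device can be corrected only as well as the detector is known. Quantum measurement tomography obtains this knowledge by sending known states into the detector and fitting a positive operator-valued measure (POVM) to the outcomes~\cite{Fiurasek,Lundeen}. If the fitted model has to be reliable on every input state, as in rigorous error mitigation~\cite{MZO}, the relevant error is the operational distance $\dop$. If typical inputs suffice, it is the average-case distance $\dav$~\cite{MPO}.

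The best single-copy guarantees are due to Zambrano, Ramos-Calderer and Kueng~\cite{ZRK}. Building on projected least squares for states~\cite{Guta}, they learn an $L$-outcome POVM on $\mathbb C^d$ with
\begin{equation}\label{eq:old}
N=\cO\left(\frac{d^3+d^2L}{\epsilon^2}\right)
\end{equation}
samples in $\dop$ and $\cO(d^2L/\epsilon^2)$ samples in $\dav$, and they give lower bounds for non-adaptive protocols. Quantum memory is known to help when there are few outcomes. The channel tomography protocol of Mele and Bittel~\cite{MB} learns a binary POVM with $\cO(d^2/\epsilon^2)$ samples, and their general bound gives $\cO(d^2L^2/\epsilon^2)$ for $L$ outcomes. To our knowledge, no protocol of any kind was known to learn a general POVM in $\dop$ from $o(d^2L)$ samples, that is, from fewer samples than it has parameters.

Adaptivity does not look like a promising way to do so. It does not reduce the single-copy complexity of state tomography in trace distance~\cite{CHLLS}, or of channel tomography in diamond distance~\cite{BGM}. Chen and Oufkir~\cite{CO} use adaptive inputs to learn low-rank channels, at a cost above their number of parameters. For detectors, adaptive probes are known to improve the asymptotic decay of an infidelity~\cite{Xiao}, which is a different figure of merit.

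We show that adaptivity nevertheless beats Eq.~\eqref{eq:old}. Our main result (Theorem~\ref{thm:main}) is a single-copy protocol without ancillas that achieves $\dop\le\epsilon$ with
\begin{equation}\label{eq:new}
N=\cO\left(\frac{d^3+d^{5/2}L^{1/2}}{\epsilon^2}+\frac{dL\ln(dL)}{\epsilon^4}\right).
\end{equation}
It assumes nothing about the POVM. For $L\ge d$ it saves a factor $\min\{\sqrt{L/d},\,d\epsilon^2/\ln(dL)\}$. Conversely (Theorem~\ref{thm:lower}), every adaptive single-copy protocol needs
\begin{equation}\label{eq:low}
N=\Omega\left(\frac{d^3+dL\min\{d,\epsilon^{-2}\}}{\epsilon^2}\right).
\end{equation}
So Eq.~\eqref{eq:old} remains optimal under adaptivity if $L\le d$ or $\epsilon\le d^{-1/2}$. In the remaining region, Eq.~\eqref{eq:new} is optimal up to the logarithm once $L\ge d^3\epsilon^4$. For $d<L<d^3\epsilon^4$ our bounds do not match.

The separation from non-adaptive protocols needs one further argument. The lower bounds $\Omega(d^2L/\epsilon^2)$ of Ref.~\cite{ZRK} come from a packing whose elements are positive semidefinite only when the target accuracy is $\cO(d^{-1/2})$, and our improvement occurs outside this range. We prove that for $\dop$ their non-adaptive bound does hold up to constant $\epsilon$ (Theorem~\ref{thm:nonadaptive}). For $\dav$ it does not, since $\cO(dL/\epsilon^4)$ non-adaptive samples suffice (Theorem~\ref{thm:av}).

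The idea of the protocol is that finding a state on which the current estimate fails is cheaper than repairing the estimate with random probes. The size of the error on a state is a single number, and pairs of probes with the same outcome reveal it at a cost proportional to $\sqrt L$. Once a bad state is found, we probe it directly. Because the POVM elements are positive, each such probe reduces in expectation a relative entropy that starts at $\cO(d\ln d)$.

Several ingredients are borrowed. The update is the matrix exponentiated gradient rule~\cite{TRW}, used for online learning of states in Ref.~\cite{ACHKN} and for choosing channel inputs in Ref.~\cite{CO}. Playing a learner against a search for its worst test is a standard use of multiplicative weights~\cite{FS,HLM}. Collision statistics and sample-dependent reweighting come from distribution testing~\cite{CDVV,DK}, and our one-shot estimator is a bounded variant of those in Refs.~\cite{Guta,HKP,ZRK}. The adaptive lower bound uses the log-Sobolev method of Ref.~\cite{ALPC}, as applied to tomography in Refs.~\cite{KLMR,NZ,CO}. The main new step is a way to reuse one collision estimate over a long sequence of data-dependent hypotheses.

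\section{Preliminaries}

Throughout, $d,L\ge2$ and information is measured in nats. A POVM is a tuple $E=(E_1,\dots,E_L)$ of positive semidefinite $d\times d$ matrices that sum to $\id$. For a unit vector $u$ we write
\[
E[u]=\big(\langle u|E_j|u\rangle\big)_{j=1}^L
\]
for its outcome distribution. The unknown POVM is always $E$, and $\tau_j=\tr(E_j)/d$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The standard basis of $\mathbb R^L$ is $e_1,\dots,e_L$.

\begin{definition}[Distances]
For POVMs $E$ and $F$,
\begin{align*}
\dop(E,F)&=\max_{\rho}\frac12\sum_j|\tr(\rho(E_j-F_j))|
=\frac12\max_{a\in\{\pm1\}^L}\Big\|\sum_ja_j(E_j-F_j)\Big\|,\\
\dav(E,F)&=\frac1{2d}\sum_j\sqrt{\|E_j-F_j\|_F^2+(\tr(E_j-F_j))^2},
\end{align*}
where $\rho$ ranges over quantum states.
\end{definition}

These satisfy $0.31\,\dav\le\dop$~\cite{MPO}. We fix a $1/4$-net $\cN$ of the unit sphere of $\mathbb C^d$ with $|\cN|\le9^{2d}$. Every Hermitian $H$ obeys $\|H\|\le2\max_{u\in\cN}|\langle u|H|u\rangle|$~\cite{Vershynin}, so
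\begin{equation}\label{eq:net}
\dop(E,F)\le\max_{u\in\cN}\|E[u]-F[u]\|_1 .
\end{equation}

\begin{definition}[Single-copy protocols]
In each of $N$ rounds, a single-copy protocol prepares a state of the system and an ancilla, measures the system with $E$, and obtains an outcome $j$. It then measures the ancilla, in a way that may depend on $j$, and obtains one of finitely many outcomes $z$. Only classical data are kept between rounds, and the final output is a POVM $E^*$. The protocol may use a random seed. It is \emph{non-adaptive} if the seed alone determines all $N$ experiments, and \emph{adaptive} if they may also depend on earlier rounds.
\end{definition}

If the prepared state is $\omega$ and the ancilla measurement is $(\Pi_{z|j})_z$, put $R_{jz}=\tr_{\mathrm{anc}}[\omega(\id\otimes\Pi_{z|j})]$. A round is then described by
\begin{equation}\label{eq:tester}
\Pr(j,z)=\tr(E_jR_{jz}),\qquad R_{jz}\ge0,\qquad\sum_z\tr R_{jz}=1\quad\text{for each }j.
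\end{equation}
Ancillas appear only in our lower bounds.

We will use a standard martingale inequality. Here and below, $\Ex_t$ is the expectation conditioned on everything before time $t$.

\begin{lemma}\label{lem:mart}
Let $a,x>0$ and let $Y_1,\dots,Y_T$ be bounded adapted random variables with $aY_t\le1$. Then $\Ex_te^{aY_t}\le\exp(a\,\Ex_t[Y_t+aY_t^2])$, and with probability at least $1-e^{-x}$,
\[
\sum_tY_t\le\sum_t\Ex_t[Y_t+aY_t^2]+x/a .
\]
\end{lemma}
\begin{proof}
The first claim follows from $e^y\le1+y+y^2$ for $y\le1$. It shows that $\exp\big(a\sum_t(Y_t-\Ex_t[Y_t+aY_t^2])\big)$ has expectation at most one. Now apply Markov's inequality.
\end{proof}

\section{Adaptive quantum measurement tomography}

The protocol runs in stages. Each stage halves a weighted squared error simultaneously for all $u\in\cN$. The weights are fixed during a stage and updated between stages.

\subsection{Protocol}

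A \emph{random probe} is a Haar-random pure state $\psi$, measured with $E$. Its outcome $J$ has distribution $\tau$. One random probe gives, for every $u$ at once, the vector
\begin{equation}\label{eq:xi}
\xi(u)=\phi(|\langle u|\psi\rangle|^2)\,e_J,\qquad
\phi(y)=\frac{d}{(1-1/d)^{d-1}}\Big(\mathbf 1\{y>1/d\}-(1-1/d)^d\Big).
\end{equation}
Appendix~\ref{app:oneshot} shows that
\begin{equation}\label{eq:unbiased}
\Ex\,\xi(u)=E[u]\qquad\text{and}\qquad|\phi|\le3d .
\end{equation}
For tuples with $F_j\ge0$ and $F'_j>0$, we use the relative entropy
\[
D(F\|F')=\sum_j\tr\big(F_j\ln F_j-F_j\ln F'_j-F_j+F'_j\big)\ge0 .
\]
Given the accuracy $\epsilon$ and the failure probability $\delta$, set
\[
m=\lceil\log_2(5d/\epsilon^2)\rceil,\quad x=\ln(14m|\cN|/\delta),\quad\theta=10^{-3},\quad\lambda=\frac{\theta}{72d^2},\quad\gamma_s=2^{-s}d .
\]
The protocol performs step 1 once, performs steps 2--4 for each stage $s=0,\dots,m-1$, and outputs $E^*=G^m$. All steps use fresh probes.

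\begin{enumerate}
\item \textit{Outcome weights.} Use $\lceil8L\ln(2L/\delta)\rceil$ random probes and let $\hat\tau_j$ be the frequency of outcome $j$. Put $w_j=2\hat\tau_j+1/L$, so that $\sum_jw_j=3$. Let $\cK$ be the compact convex set of POVMs $F$ with $\tr F_j\le dw_j$ for all $j$. The initial estimate $G^0\in\cK$ is $G^0_j=w_j\id/3$.

\item \textit{Norms and parameters of the stage.} For $u\in\cN$ define
\begin{equation}\label{eq:b}
b^s(u)=w+\sum_{0\le i\le s:\ \gamma_i\ge1}\frac{G^i[u]}{\gamma_i},\qquad
\langle y,z\rangle_{u}=\sum_j\frac{y_jz_j}{b^s_j(u)} .
\end{equation}
The associated norm is $\|\cdot\|_u$, or $\|\cdot\|_{u,s}$ when the stage matters. Write $G=G^s$ and $\gamma=\gamma_s$, and put
\begin{gather*}
\kappa=8\max\{\gamma,1\},\qquad\eta=\theta\gamma/\kappa,\\
n=\left\lceil Lx+\frac{C_0d^2(x+\sqrt{Lx})}{\gamma}\right\rceil,\qquad
T=\left\lceil\frac{16}{\gamma}\left(\frac{4dL\ln(3d)}{\eta}+\frac x\lambda\right)\right\rceil,
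\end{gather*}
where $C_0$ is an absolute constant fixed in Appendix~\ref{app:collision}.

\item \textit{Collision estimate.} Take two batches of $n$ random probes. Let $y(u)$ and $y'(u)$ be the averages of $\xi(u)$ over the two batches, and put
\[
\hat S(u)=\langle y(u)-G[u],\,y'(u)-G[u]\rangle_u .
\]

\item \textit{Online refinement.} Start from $F^1=G^0$. For $t=1,\dots,T$ do the following.
\begin{enumerate}
\item Draw $u_t\in\cN$ from the distribution $\mu_t(u)\propto\exp\big(\lambda\sum_{i<t}\hat\chi_i(u)\big)$. Prepare $|u_t\rangle$, measure it with $E$, and call the outcome $J_t$.
\item Update the hypothesis by
\begin{gather*}
g_j=\frac{\eta}{L}\,\frac{\mathbf 1\{J_t=j\}-F^t[u_t]_j}{b^s_j(u_t)},\qquad
\tilde F_j=\exp\big(\ln F^t_j+g_j|u_t\rangle\langle u_t|\big),\\
F^{t+1}=\operatorname*{argmin}_{F\in\cK}D(F\|\tilde F).
\end{gather*}
\item Use one random probe to obtain $\xi_t$. For every $u\in\cN$ put $h_t(u)=F^t[u]-G[u]$ and
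\begin{equation}\label{eq:score}
\hat\chi_t(u)=\hat S(u)-2\langle h_t(u),\,\xi_t(u)-G[u]\rangle_u+\|h_t(u)\|_u^2 .
\end{equation}
\end{enumerate}
The stage returns $G^{s+1}=\frac1T\sum_{t=1}^TF^t\in\cK$.
\end{enumerate}

The logarithms in step 4(b) are well defined. If $F\in\cK$ has a singular element, then the derivative of $D(\cdot\|\tilde F)$ at $F$ in the direction $G^0-F$ is $-\infty$, so $F$ is not the minimizer.

The score $\hat\chi_t(u)$ estimates $\|E[u]-F^t[u]\|_u^2$. The only part of this error that is quadratic in $E$ does not depend on $F^t$, so it is estimated once per stage by $\hat S$. The part that depends on $F^t$ is affine in $E$, and is estimated from a single fresh probe. An individual score is very noisy, but the noise of the fresh probes averages out over $t$.

\subsection{Error analysis for operational distance $\dop$}

\begin{theorem}\label{thm:main}
Let $E$ be any $L$-outcome POVM on $\mathbb C^d$, let $d^{-1/2}\le\epsilon\le1$ and $0<\delta<1$, and put $\ell=d+\ln(1/\delta)$. With probability at least $1-\delta$, the protocol outputs a POVM with $\dop(E,E^*)\le\epsilon$. Its sample size is
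\begin{equation}\label{eq:main}
N=\cO\left(\frac{d^2(\ell+\sqrt{\ell L})}{\epsilon^2}+\frac{\ell L\ln(dL)}{\epsilon^4}\right).
\end{equation}
\end{theorem}

For $\delta\ge e^{-d}$ this is Eq.~\eqref{eq:new}. For $\epsilon<d^{-1/2}$, the protocol of Ref.~\cite{ZRK} uses $\cO(d^2(\ell+L)/\epsilon^2)$ samples, which is within Eq.~\eqref{eq:main}. Hence that sample size is achievable at every accuracy.

We first analyze one stage, conditioned on everything before it. In Lemmas~\ref{lem:collision}--\ref{lem:stage} we assume that $w_j\ge\tau_j$ for all $j$, so that $E\in\cK$, and that
\begin{equation}\label{eq:hyp}
S(u):=\|E[u]-G[u]\|_u^2\le\gamma,\qquad\|E[u]\|_u^2\le\kappa\qquad\text{for all }u\in\cN .
\end{equation}
We abbreviate $b=b^s$. Since $b_j(u)\ge w_j\ge\max\{\tau_j,1/L\}$, every $F\in\cK$ satisfies
\begin{equation}\label{eq:ratio}
0\le F[u]_j\le\tr F_j\le d\,b_j(u),\qquad\|F[u]\|_u^2\le d ,
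\end{equation}
and every fixed $h\in\mathbb R^L$ satisfies
\begin{equation}\label{eq:var}
\Ex\langle h,\xi(u)\rangle_u^2\le9d^2\sum_j\frac{\tau_jh_j^2}{b_j(u)^2}\le9d^2\|h\|_u^2 .
\end{equation}
The error at time $t$ and its average over the next probe are
\[
\chi_t(u)=\|E[u]-F^t[u]\|_u^2\le2d,\qquad\bar\chi_t=\sum_{u\in\cN}\mu_t(u)\chi_t(u).
\]

\begin{lemma}\label{lem:collision}
With probability at least $1-3|\cN|e^{-x}$, we have $|\hat S(u)-S(u)|\le\theta\gamma$ for all $u\in\cN$.
\end{lemma}

The proof is in Appendix~\ref{app:collision}. Next we show that the hypotheses are accurate on the states that are actually probed.

\begin{lemma}\label{lem:learner}
With probability at least $1-2e^{-x}$,
\[
\sum_{t=1}^T\bar\chi_t\le32\theta\gamma T+\frac{4dL\ln(3d)}{\eta}+40dx .
\]
\end{lemma}
\begin{proof}
Since $E_j\le dw_j\id$ and $F^1_j=w_j\id/3$, we have $D(E\|F^1)\le\sum_j\tr(E_j)\ln(3d)=d\ln(3d)$.

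Fix $t$ and write $u=u_t$, $J=J_t$, $p=E[u]$ and $q=F^t[u]$. Both $p$ and $q$ are probability vectors. The first-order optimality condition for $F^{t+1}$, together with $E\in\cK$, gives
\[
D(E\|\tilde F)-D(E\|F^{t+1})-D(F^{t+1}\|\tilde F)=\sum_j\tr\big[(E_j-F_j^{t+1})(\ln F_j^{t+1}-\ln\tilde F_j)\big]\ge0 .
\]
In particular $D(E\|F^{t+1})\le D(E\|\tilde F)$. Because $Lb_j(u)\ge1$, we have $|g_j|\le\eta\le1$. The Golden--Thompson inequality therefore gives
\[
\tr\tilde F_j\le\tr F^t_j+(e^{g_j}-1)q_j\le\tr F^t_j+(g_j+g_j^2)q_j .
\]
It follows that
\begin{equation}\label{eq:descent}
D(E\|F^{t+1})-D(E\|F^t)\le-\sum_jg_j(p_j-q_j)+\sum_jg_j^2q_j\le-\frac\eta LA_t+\frac{\eta^2}{L}B_t,
\end{equation}
where
\[
A_t=\langle e_J-q,\,p-q\rangle_u,\qquad B_t=\langle e_J+q,\,q\rangle_u .
\]
The last step of Eq.~\eqref{eq:descent} uses $Lb_j(u)\ge1$ and $(\mathbf 1\{J=j\}-q_j)^2\le\mathbf 1\{J=j\}+q_j$. Summing over $t$ and using $D\ge0$, we obtain
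\begin{equation}\label{eq:telescope}
\sum_tA_t\le\frac{dL\ln(3d)}{\eta}+\eta\sum_tB_t .
\end{equation}

By Eq.~\eqref{eq:ratio}, $|A_t|\le2d$ and $0\le B_t\le2d$. Given the past and $u_t=u$, the outcome $J$ has law $p$. Under this conditioning, $\Ex A_t=\chi_t(u)$ and
\begin{align*}
\Ex A_t^2&\le2\sum_j\frac{p_j(p_j-q_j)^2}{b_j(u)^2}+2\|q\|_u^2\,\chi_t(u)\le4d\,\chi_t(u),\\
\Ex B_t&=\langle p+q,q\rangle_u\le\tfrac12\|p\|_u^2+\tfrac32\|q\|_u^2\le4\kappa+3\chi_t(u).
\end{align*}
The second line uses $\|q\|_u^2\le2\kappa+2\chi_t(u)$. Averaging over $u_t$ replaces $\chi_t(u)$ by $\bar\chi_t$. Now apply Lemma~\ref{lem:mart} to $-A_t$ with $a=1/(8d)$, and to $B_t$ with $a=1/(2d)$. With probability at least $1-2e^{-x}$,
\[
\sum_tA_t\ge\frac12\sum_t\bar\chi_t-8dx,\qquad\sum_tB_t\le8\kappa T+6\sum_t\bar\chi_t+2dx .
\]
Insert these bounds in Eq.~\eqref{eq:telescope}. Since $\eta\le1/24$ and $\eta\kappa=\theta\gamma$, the claim follows.
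\end{proof}

The choice of $\mu_t$ ensures that no state in the net is much worse than those probed.

\begin{lemma}\label{lem:selector}
Condition on an outcome of step 3 for which the conclusion of Lemma~\ref{lem:collision} holds. With probability at least $1-(|\cN|+1)e^{-x}$, every $u\in\cN$ satisfies
\[
(1-\theta)\sum_{t=1}^T\chi_t(u)\le4\sum_{t=1}^T\bar\chi_t+6\theta\gamma T+\frac{3x}{\lambda} .
\]
\end{lemma}
\begin{proof}
Expand $\chi_t(u)=\|(E[u]-G[u])-h_t(u)\|_u^2$ and compare with Eq.~\eqref{eq:score}. This gives
\begin{equation}\label{eq:decomp}
\hat\chi_t(u)=\chi_t(u)+\big(\hat S(u)-S(u)\big)+\zeta_t(u),\qquad
\zeta_t(u)=-2\langle h_t(u),\,\xi_t(u)-E[u]\rangle_u .
\end{equation}
The vector $h_t(u)$ is determined before time $t$, so $\Ex_t\zeta_t(u)=0$. By Eq.~\eqref{eq:ratio}, $|h_t(u)_j|\le d\,b_j(u)$, and hence $|\zeta_t(u)|\le2d(3d+1)\le1/\lambda$. By Eq.~\eqref{eq:var} and $\|h_t(u)\|_u^2\le2\chi_t(u)+2\gamma$,
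\begin{equation}\label{eq:zeta}
\lambda\,\Ex_t\zeta_t(u)^2\le72\lambda d^2(\chi_t(u)+\gamma)=\theta(\chi_t(u)+\gamma).
\end{equation}
Apply Lemma~\ref{lem:mart} to $-\zeta_t(u)$ with $a=\lambda$, and take a union bound. With probability at least $1-|\cN|e^{-x}$, for all $u\in\cN$,
\begin{equation}\label{eq:sel1}
\sum_t\hat\chi_t(u)\ge(1-\theta)\sum_t\chi_t(u)-2\theta\gamma T-x/\lambda .
\end{equation}

For the opposite direction, the first claim of Lemma~\ref{lem:mart} and Eqs.~\eqref{eq:decomp} and~\eqref{eq:zeta} give
\[
\Ex_te^{\lambda\hat\chi_t(u)}\le e^{2\lambda(\chi_t(u)+\theta\gamma)}\le1+4\lambda(\chi_t(u)+\theta\gamma).
\]
Here we used $e^y\le1+2y$ on $[0,1]$, which applies because $\chi_t(u)\le2d$ and $\gamma\le d$. Let $W_t=\sum_{u\in\cN}\exp(\lambda\sum_{i\le t}\hat\chi_i(u))$. By the definition of $\mu_t$,
\[
\Ex_tW_t=W_{t-1}\sum_u\mu_t(u)\,\Ex_te^{\lambda\hat\chi_t(u)}\le W_{t-1}\,e^{4\lambda(\bar\chi_t+\theta\gamma)} .
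\]
So $W_T\exp(-4\lambda\sum_t(\bar\chi_t+\theta\gamma))$ has expectation at most $W_0=|\cN|\le e^x$. By Markov's inequality, with probability at least $1-e^{-x}$,
\[
\max_{u\in\cN}\sum_t\hat\chi_t(u)\le\frac{\ln W_T}{\lambda}\le4\sum_t\bar\chi_t+4\theta\gamma T+\frac{2x}\lambda .
\]
Combining this with Eq.~\eqref{eq:sel1} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stage}
With probability at least $1-7|\cN|e^{-x}$, we have $\|E[u]-G^{s+1}[u]\|_{u,s}^2\le\gamma/2$ for all $u\in\cN$.
\end{lemma}
\begin{proof}
With this probability the conclusions of the three preceding lemmas all hold. Since $160dx\le x/\lambda$, they give
\[
(1-\theta)\sum_t\chi_t(u)\le134\,\theta\gamma T+\frac{16dL\ln(3d)}{\eta}+\frac{4x}{\lambda}\le(0.134+0.25)\gamma T .
\]
The last step is the choice of $T$. Hence $\frac1T\sum_t\chi_t(u)\le\gamma/2$, and the claim follows from convexity of the squared norm.
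\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau_j\le1/L$, then $w_j\ge\tau_j$ by definition. If $\tau_j>1/L$, the multiplicative Chernoff bound gives $\Pr(\hat\tau_j<\tau_j/2)\le\delta/(2L)$. So $w_j\ge\tau_j$ for all $j$ with probability at least $1-\delta/2$. We condition on this event.

We show by induction on $s$ that, as long as no stage fails,
\begin{equation}\label{eq:inv}
\|E[u]-G^s[u]\|_{u,s}^2\le\gamma_s\qquad\text{for all }u\in\cN .
\end{equation}
For $s=0$, write $p=E[u]$. The left side is at most $\sum_j(p_j-w_j/3)^2/w_j=\sum_jp_j^2/w_j-1/3\le d$.

Suppose that Eq.~\eqref{eq:inv} holds up to stage $s$. The weights in Eq.~\eqref{eq:b} are nondecreasing in $s$, so the norms are nonincreasing. Let $i\le s$ be the largest index with $\gamma_i\ge1$. Then $b^i(u)\ge G^i[u]/\gamma_i$ entrywise, which implies $\|G^i[u]\|_{u,i}^2\le\gamma_i$. Therefore
\[
\|E[u]\|_{u,s}\le\|E[u]-G^i[u]\|_{u,i}+\|G^i[u]\|_{u,i}\le2\sqrt{\gamma_i}.
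\]
Either $i=s$ or $\gamma_i<2$, so $4\gamma_i\le8\max\{\gamma_s,1\}$. Both conditions in Eq.~\eqref{eq:hyp} thus hold, and Lemma~\ref{lem:stage} gives Eq.~\eqref{eq:inv} for $s+1$. The probability that some stage fails is at most $7m|\cN|e^{-x}=\delta/2$.

The total weight stays bounded, since $\sum_jb_j^m(u)\le3+\sum_{i:\gamma_i\ge1}1/\gamma_i\le5$. By Eq.~\eqref{eq:net} and the Cauchy--Schwarz inequality,
\[
\dop(E,G^m)\le\sqrt5\,\max_{u\in\cN}\|E[u]-G^m[u]\|_{u,m}\le\sqrt{5\gamma_m}\le\epsilon .
\]

It remains to count samples. Step 1 uses $\cO(L\ln(L/\delta))$ of them, and stage $s$ uses
\[
2n+2T=\cO\left(Lx+\frac{d^2(x+\sqrt{Lx})}{\gamma_s}+dL\ln(3d)\Big(\frac1{\gamma_s}+\frac1{\gamma_s^2}\Big)\right).
\]
Since $\epsilon\ge d^{-1/2}$, we have $m=\cO(\ln d)$ and $x=\cO(\ell)$. Moreover $\sum_{s<m}1/\gamma_s\le10/\epsilon^2$ and $\sum_{s<m}1/\gamma_s^2\le100/\epsilon^4$. Summing over the stages gives Eq.~\eqref{eq:main}.
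\end{proof}

\subsection{Error analysis for average distance $\dav$}

For the average-case distance no search for bad states is needed, and random probes suffice.

\begin{theorem}\label{thm:av}
For $0<\epsilon\le1$, there is a non-adaptive protocol that uses $\cO(dL/\epsilon^4)$ random probes and, for every $L$-outcome POVM $E$ on $\mathbb C^d$, achieves $\dav(E,E^*)\le\epsilon$ with probability at least $2/3$.
\end{theorem}

The proof is in Appendix~\ref{app:av}. Together with the bound $\cO(d^2L/\epsilon^2)$ of Ref.~\cite{ZRK}, this shows that $\cO(dL\min\{d,\epsilon^{-2}\}/\epsilon^2)$ samples suffice.

\section{Minimum sample complexity}

We now prove Eq.~\eqref{eq:low}. We hide a Gaussian matrix with about $dr$ entries in each of $M$ POVM elements. Accurate tomography must extract $\Omega(Mdr)$ nats about these matrices, while one use of the POVM reveals little. The rank $r$ is chosen according to the accuracy, which produces the factor $\min\{d,\epsilon^{-2}\}$. The method follows Refs.~\cite{ALPC,KLMR,NZ}, and Gaussian perturbations of Kraus operators were used for channels in Ref.~\cite{CO}. The term $d^3/\epsilon^2$ can also be deduced from the qubit-output case of Ref.~\cite{BGM}. The dependence on $L$ is the new part.

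\subsection{Construction of a Gaussian family}

Fix integers $M,r$ and a number $\nu$ such that
\begin{equation}\label{eq:params}
1\le M\le L-1,\qquad1\le r\le d/2,\qquad Mr\ge d/3,
\end{equation}
and $0<\nu\le1/100$. For $j\le M$, let $V_j$ be the $d\times r$ matrix whose columns are the standard basis vectors with indices $(j-1)r+1,\dots,jr$ modulo $d$. Let the columns of $Q_j$ be the other $d-r$ basis vectors. Let $X=(X_1,\dots,X_M)$ consist of real $(d-r)\times r$ matrices with independent standard Gaussian entries. Define
\[
K_j=\alpha V_j+\sigma Q_jX_j,\qquad\alpha=\sqrt{\frac{d}{24Mr}},\qquad\sigma=\frac{\nu}{\sqrt{Mr}},
\]
and $K=[K_1\cdots K_M]$. Let $\bar K=[\bar K_1\cdots\bar K_M]$ be the Frobenius-norm projection of $K$ onto the convex set of real matrices of spectral norm at most $1/\sqrt2$. The random POVM is
\begin{equation}\label{eq:family}
E_j=\bar K_j\bar K_j^{T}+\frac{\id}{4M}\quad(j\le M),\qquad E_{M+1}=\frac34\id-\bar K\bar K^{T}\ge\frac14\id,
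\end{equation}
with any further elements equal to zero.

\begin{lemma}\label{lem:family}
With probability at least $9/10$ we have $\bar K=K$, and then $Q_j^TE_jV_j=\alpha\sigma X_j$ for all $j\le M$.
\end{lemma}
\begin{proof}
Each basis vector occurs in at most $\lceil Mr/d\rceil\le3Mr/d$ of the $V_j$, so $\alpha\|[V_1\cdots V_M]\|\le1/\sqrt8$. The matrix $[Q_1X_1\cdots Q_MX_M]$ is a standard Gaussian $d\times Mr$ matrix with a fixed set of entries replaced by zero. By Jensen's inequality and the usual Gaussian norm bound~\cite{Vershynin}, its expected norm is at most $\sqrt d+\sqrt{Mr}\le3\sqrt{Mr}$. By Markov's inequality, $\sigma$ times its norm exceeds $1/\sqrt8$ with probability at most $3\sqrt8\,\nu<1/10$. Outside this event $\|K\|\le1/\sqrt2$. The identity follows from $Q_j^TV_j=0$, $Q_j^TK_j=\sigma X_j$ and $K_j^TV_j=\alpha\id$.
\end{proof}

\subsection{Upper bound on mutual information}

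\begin{lemma}\label{lem:info}
Let $Y$ be the list of outcomes of a deterministic adaptive single-copy protocol that uses the POVM in Eq.~\eqref{eq:family} $N$ times. Then $I(X:Y)\le6N\nu^2/r$.
\end{lemma}
\begin{proof}
Consider one round as in Eq.~\eqref{eq:tester}, and regard $P_{jz}=\tr(E_jR_{jz})$ as a polynomial in the entries of $\bar K$. We omit outcomes with $R_{jz}=0$ or $j>M+1$, which never occur. All other $P_{jz}$ are positive. Write $R=R_{jz}$. For $j\le M$, the inequality $R^2\le\tr(R)R$ gives
\[
\|\nabla P_{jz}\|_F^2\le4\|R\bar K_j\|_F^2\le4\tr(R)\,P_{jz}.
\]
For $j=M+1$,
\[
\|\nabla P_{jz}\|_F^2\le4\|R\bar K\|_F^2\le2(\tr R)^2\le8\tr(R)\,P_{jz}.
\]
Hence $\sum_{j,z}\|\nabla P_{jz}\|_F^2/P_{jz}\le4M+8\le12M$, whichever experiment is chosen.

Let $P(y)$ be the probability of the list $y$ given $\bar K$. The gradient $\nabla\ln P(Y)$ is a sum of $N$ terms, one per round. Each has mean zero given the earlier rounds, so the terms are orthogonal in expectation. Therefore
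\[
\sum_y\frac{\|\nabla P(y)\|_F^2}{P(y)}\le12MN .
\]

The Gaussian log-Sobolev inequality~\cite{Gross} states that a positive Lipschitz function $f$ of $X$ satisfies
\[
\Ex[f\ln f]-\Ex f\,\ln\Ex f\le\frac12\,\Ex\frac{\|\nabla f\|_F^2}{f}.
\]
Apply it to $f(X)=P(y)$ and sum over $y$. The left sides sum to $I(X:Y)$. The map $X\mapsto\bar K$ is $\sigma$-Lipschitz, because a projection onto a convex set is $1$-Lipschitz. So the right sides sum to at most $6MN\sigma^2=6N\nu^2/r$.
\end{proof}

\subsection{Lower bound on the sample complexity}

\begin{lemma}\label{lem:lower}
Let $M,r$ satisfy Eq.~\eqref{eq:params} and let $0<\Delta\le10^{-5}d/\sqrt r$. Suppose that an adaptive single-copy protocol achieves $\sum_{j\le M}\|E_j^*-E_j\|_F\le\Delta$ with probability at least $2/3$ for every $L$-outcome POVM. Then $N=\Omega(Mrd^3/\Delta^2)$.
\end{lemma}
\begin{proof}
Draw $E$ from Eq.~\eqref{eq:family} with $\nu=10^3\Delta\sqrt r/d\le1/100$. Fix a seed for which the success probability, averaged over $X$, is at least $2/3$. Put $k_0=r(d-r)\ge rd/2$ and $k=Mk_0$, and let $\hat X_j=\operatorname{Re}(Q_j^TE_j^*V_j)/(\alpha\sigma)$. By Lemma~\ref{lem:family}, with probability greater than $1/2$,
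\begin{equation}\label{eq:event}
\sum_{j\le M}\|\hat X_j-X_j\|_F\le\frac{M\sqrt{k_0}}{100},
\end{equation}
since $\Delta/(\alpha\sigma)=10^{-3}\sqrt{24}\,M\sqrt{rd}\le M\sqrt{k_0}/100$.

Now suppose instead that $X$ is independent of $\hat X$. Equation~\eqref{eq:event} forces at least $M/2$ of the $X_j$ to lie within $\sqrt{k_0}/50$ of $\hat X_j$. A ball of this radius in $\mathbb R^{k_0}$ has volume at most $(\sqrt{2\pi e}/50)^{k_0}$, and so Gaussian measure at most $(\sqrt e/50)^{k_0}$. The event therefore has probability at most
\[
2^M(\sqrt e/50)^{k/2}\le(4\sqrt e/50)^{k/2}\le e^{-k}.
\]
By data processing, $I(X:Y)$ is at least the relative entropy between Bernoulli distributions with parameters $1/2$ and $e^{-k}$. This is at least $k/30$ for every integer $k\ge1$. Lemma~\ref{lem:info} now gives $N\ge kr/(180\nu^2)=\Omega(Mrd^3/\Delta^2)$.
\end{proof}

\begin{theorem}\label{thm:lower}
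Let $0<\epsilon\le\epsilon_0=10^{-6}$. An adaptive single-copy protocol that achieves $\dop(E,E^*)\le\epsilon$ with probability at least $2/3$ for every $L$-outcome POVM on $\mathbb C^d$ needs
\[
N=\Omega\left(\frac{d^3+dL\min\{d,\epsilon^{-2}\}}{\epsilon^2}\right)
\]
samples. If $L\ge d$, the same guarantee in $\dav$ needs $N=\Omega(dL\min\{d,\epsilon^{-2}\}/\epsilon^2)$.
\end{theorem}
\begin{proof}
If $\dop\le\epsilon$, then $\|E_1^*-E_1\|\le\epsilon$, and so $\|E_1^*-E_1\|_F\le\sqrt d\,\epsilon$. Lemma~\ref{lem:lower} with $M=1$, $r=\lfloor d/2\rfloor$ and $\Delta=\sqrt d\,\epsilon$ gives $N=\Omega(d^3/\epsilon^2)$.

If either $\dop\le\epsilon$ or $\dav\le\epsilon$, then $\sum_j\|E_j^*-E_j\|_F\le2d\,\dav\le7d\epsilon$. Take
\[
M=L-1,\qquad r=\lfloor\min\{d/2,(\epsilon_0/\epsilon)^2\}\rfloor,\qquad\Delta=7d\epsilon .
\]
When $Mr\ge d/3$, and in particular when $L\ge d$, Lemma~\ref{lem:lower} gives $N=\Omega(dLr/\epsilon^2)$, which is the required term. When $Mr<d/3$ we have $dLr\le d^2$, so for $\dop$ this term is covered by the first bound.
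\end{proof}

The last result shows that the gain in Theorem~\ref{thm:main} is due to adaptivity. It extends the non-adaptive bound of Ref.~\cite{ZRK} to constant accuracy and to ancilla-assisted probes. The proof is in Appendix~\ref{app:nonadaptive}.

\begin{theorem}\label{thm:nonadaptive}
Let $0<\epsilon\le\epsilon_0$. A non-adaptive single-copy protocol that achieves $\dop(E,E^*)\le\epsilon$ with probability at least $2/3$ for every $L$-outcome POVM on $\mathbb C^d$ needs $N=\Omega((d^3+d^2L)/\epsilon^2)$ samples.
\end{theorem}

\section{Synopsis}

The number of parameters of a POVM is not a lower bound on the number of samples needed to learn it, even if the estimate must be accurate on every input state. At a fixed small accuracy and for $L\ge d^3$, non-adaptive single-copy tomography needs $\Theta(d^2L)$ samples, while the adaptive complexity lies between $\Omega(dL)$ and $\cO(dL\ln L)$. For general $L\ge d$ and $d^{-1/2}\le\epsilon\le\epsilon_0$, Eq.~\eqref{eq:old} and Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:nonadaptive} bound the ratio of the two optimal sample sizes by
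\[
\Omega\left(\min\left\{\sqrt{\frac Ld},\ \frac{d\epsilon^2}{\ln(dL)}\right\}\right)\le\frac{N_{\text{non-adaptive}}}{N_{\text{adaptive}}}\le\cO\left(\min\left\{\frac Ld,\ d\epsilon^2\right\}\right).
\]
For $L\le d$ or $\epsilon\le d^{-1/2}$ the ratio is $\Theta(1)$. In the average-case distance with $L\ge d$, the sample complexity is $\Theta(dL\min\{d,\epsilon^{-2}\}/\epsilon^2)$ with or without adaptivity.

Two questions remain open. First, we have not determined the adaptive rate for $d<L<d^3\epsilon^4$. There the term $d^{5/2}L^{1/2}/\epsilon^2$, which comes from the collision estimate, exceeds our lower bound. Second, our result concerns samples only. The protocol keeps a score for each point of a net, so its classical running time is exponential in $d$, and we have not optimized its constants. We do not know whether a polynomial-time protocol can achieve the same saving.

\appendix

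\section{Estimators using random probes}

\subsection{A bounded one-shot estimator}\label{app:oneshot}

We verify Eq.~\eqref{eq:unbiased}. The bound on $\phi$ follows from $(1-1/d)^{-(d-1)}\le e<3$.

For Haar-random $\psi$, the overlap $y=|\langle u|\psi\rangle|^2$ has density $(d-1)(1-y)^{d-2}$ on $[0,1]$. Thus $\Pr(y>1/d)=(1-1/d)^{d-1}$, which gives $\Ex\phi(y)=1$. Also
\[
\Ex\big[(1-y)\mathbf 1\{y>1/d\}\big]=\frac{d-1}{d}(1-1/d)^d=(1-1/d)^d\,\Ex[1-y],
\]
which gives $\Ex[(1-y)\phi(y)]=0$, and hence $\Ex[y\phi(y)]=1$. By invariance under the unitaries that fix $u$,
\[
\Ex\big[\phi(y)|\psi\rangle\langle\psi|\big]=\Ex[y\phi(y)]\,|u\rangle\langle u|+\Ex[(1-y)\phi(y)]\,\frac{\id-|u\rangle\langle u|}{d-1}=|u\rangle\langle u| .
\]
Therefore $\Ex\,\xi(u)_j=\Ex[\phi(y)\langle\psi|E_j|\psi\rangle]=\langle u|E_j|u\rangle$.

\subsection{Proof of Lemma~\ref{lem:collision}}\label{app:collision}

We use Bousquet's inequality~\cite{Bousquet} in the following form. Let $Z_1,\dots,Z_n$ be independent, identically distributed, centered vectors in a Euclidean space. Assume that $\|Z_1\|\le U$ and that $\Ex\langle h,Z_1\rangle^2\le v^2$ for all unit vectors $h$. Put $Z=\|\frac1n\sum_iZ_i\|$. Then, with probability at least $1-e^{-x}$,
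\[
Z\le\Ex Z+\sqrt{\frac{2x(v^2+2U\,\Ex Z)}{n}}+\frac{Ux}{3n}\le2\,\Ex Z+v\sqrt{\frac{2x}n}+\frac{4Ux}{3n}.
\]

Fix $u$ and apply this to $\xi(u)-E[u]$ with the norm $\|\cdot\|_u$. Since $\|\xi(u)\|_u\le3d\sqrt L$, we may take $U=6d\sqrt L$, and $\Ex Z\le3d\sqrt{L/n}$. By Eq.~\eqref{eq:var} we may take $v=3d$. Since $n\ge Lx$, the last term is at most $8d\sqrt{x/n}$. So, with probability at least $1-e^{-x}$, the error $f=y(u)-E[u]$ satisfies
\begin{equation}\label{eq:vec}
\|f\|_u\le6d\sqrt{L/n}+13d\sqrt{x/n}.
\end{equation}
For the component along a fixed vector $h$, the same argument applies with $\Ex Z\le3d/\sqrt n$. As $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:scalar}
|\langle h,f\rangle_u|\le19d\sqrt{x/n}\;\|h\|_u .
\end{equation}

Put $f'=y'(u)-E[u]$ and $h_0=E[u]-G[u]$. Then
\[
\hat S(u)-S(u)=\langle h_0,f\rangle_u+\langle h_0+f,f'\rangle_u .
\]
Apply Eq.~\eqref{eq:scalar} to the first term. Apply it also to the second term, conditioned on the first batch, and then use Eq.~\eqref{eq:vec} and $\|h_0\|_u\le\sqrt\gamma$. With probability at least $1-3e^{-x}$,
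\[
|\hat S(u)-S(u)|\le38d\sqrt{\frac{\gamma x}{n}}+\frac{247d^2(x+\sqrt{Lx})}{n}\le\left(\frac{38}{\sqrt{C_0}}+\frac{247}{C_0}\right)\gamma .
\]
This is at most $\theta\gamma$ for $C_0=10^{10}$. A union bound over $\cN$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:av}}\label{app:av}

We interpolate between the spectral and trace norms, as is done for states in Ref.~\cite{XK}. Use $N$ random probes. Let $y(u)$ be the average of $\xi(u)$ and let $\hat\tau$ be the vector of outcome frequencies. Output a POVM $E^*$ that minimizes
\[
\Lambda(F)=\sum_j\Big(\max_{u\in\cN}|F[u]_j-y_j(u)|+|\tr F_j-d\hat\tau_j|\Big).
\]
Write $H_j=E_j^*-E_j$ and $\Lambda=\Lambda(E)$. Since $\Lambda(E^*)\le\Lambda$, the triangle inequality and the net bound give $\sum_j\|H_j\|\le4\Lambda$ and $\sum_j|\tr H_j|\le2\Lambda$. Positivity gives $\sum_j\|H_j\|_1\le2d$. From $\|H_j\|_F^2\le\|H_j\|\,\|H_j\|_1$ and the Cauchy--Schwarz inequality we get $\sum_j\|H_j\|_F\le\sqrt{8d\Lambda}$. Hence
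\[
\dav(E,E^*)\le\sqrt{2\Lambda/d}+\Lambda/d .
\]

The variable $\xi(u)_j$ is bounded by $3d$ and has second moment at most $9d^2\tau_j$. Apply Bernstein's inequality with a union bound over $\cN$, where $\ln|\cN|=\cO(d)$, and integrate the tail. This gives
\[
\Ex\max_{u\in\cN}|y_j(u)-E[u]_j|=\cO\big(d\sqrt{d\tau_j/N}+d^2/N\big).
\]
Moreover $\Ex|\hat\tau_j-\tau_j|\le\sqrt{\tau_j/N}$ and $\sum_j\sqrt{\tau_j}\le\sqrt L$. Therefore $\Ex\Lambda/d=\cO(\sqrt{dL/N}+dL/N)$. If $N$ is a large enough constant multiple of $dL/\epsilon^4$, Markov's inequality gives $\Lambda/d\le\epsilon^2/8$ with probability at least $2/3$. In that case $\dav(E,E^*)\le\epsilon$. \qed

\section{Minimum sample complexity for non-adaptive protocols}\label{app:nonadaptive}

We prove Theorem~\ref{thm:nonadaptive}. The term $d^3/\epsilon^2$ follows from Theorem~\ref{thm:lower}. For the other term we use Assouad's method~\cite{Tsybakov} with a perturbation supported on one hidden input vector. Such perturbations also appear in lower bounds for channel testing~\cite{GJD}.

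Let $M=\lfloor L/2\rfloor$ and $\beta=40\epsilon\le1/2$. Draw a Haar-random unit vector $u$ and independent uniform signs $a\in\{\pm1\}^M$. Define
\[
E_{i,\pm}=\frac{\id\pm\beta a_i|u\rangle\langle u|}{2M},\qquad i=1,\dots,M,
\]
and add a zero element if $L$ is odd. Fix a seed whose success probability, averaged over $u$ and $a$, is at least $2/3$. The $N$ experiments are now fixed and do not depend on $u$.

Let $\hat a_i$ be the sign of $\langle u|E^*_{i,+}-E^*_{i,-}|u\rangle$, with ties broken arbitrarily. Each wrong sign contributes at least $\beta/M$ to $\|E^*[u]-E[u]\|_1$. On success this norm is at most $2\epsilon$, so at most $M/20$ signs are wrong. Hence some index $i$ satisfies $\Pr(\hat a_i\ne a_i)\le1/3+1/20<2/5$.

Let $P_{u,a}$ be the law of all outcomes, and let $a'$ be $a$ with its $i$th sign flipped. The probability of error is at least $\frac12(1-\Ex\,\mathrm{TV}(P_{u,a},P_{u,a'}))$, where $\mathrm{TV}$ is the total variation distance. So $\Ex\,\mathrm{TV}\ge1/5$. By the inequalities of Pinsker and Jensen, the relative entropy satisfies
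\begin{equation}\label{eq:kl}
\Ex\,\mathrm{KL}(P_{u,a}\|P_{u,a'})\ge2/25 .
\end{equation}

Given $u$ and $a$, the rounds are independent, so their relative entropies add. In one round the two laws differ only on the outcomes $j=(i,\pm)$, where $E_j\ge\id/(4M)$. Bounding the relative entropy by the $\chi^2$-divergence, the contribution of a round is at most
\[
\frac{4\beta^2}{M}\sum_{j=(i,\pm)}\ \sum_{z:\,R_{jz}\neq0}\frac{\langle u|R_{jz}|u\rangle^2}{\tr R_{jz}} .
\]
For a fixed $R\ge0$,
\[
\Ex_u\langle u|R|u\rangle^2=\frac{(\tr R)^2+\tr(R^2)}{d(d+1)}\le\frac{2(\tr R)^2}{d^2}.
\]
By Eq.~\eqref{eq:tester}, the expected contribution of a round is thus at most $16\beta^2/(Md^2)$. Comparing with Eq.~\eqref{eq:kl} gives $N\ge Md^2/(200\beta^2)=\Omega(d^2L/\epsilon^2)$. \qed

\end{document}
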